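# Revenue from Two Samples via a Discounted Maximum

Claude

*Autonomous unpublished manuscript*

A seller must price one item for one buyer after seeing two samples from the buyer's value distribution, which is regular but otherwise unknown. Daskalakis and Zampetakis [4] proved that some mechanism earns 0.558 times the optimal revenue. Their proof relies on numerical optimization, as do the later improvements known to us. We give a short proof that can be checked by hand: posting two thirds of the larger sample earns at least $16/27 > 0.592$ times the optimal revenue. The proof uses concavity of the revenue curve, Jensen's inequality, and the nonnegativity of a few explicit quadratics. An example shows that the analysis of this mechanism is tight to within 0.005.

Additional Key Words and Phrases: pricing from samples, regular distributions, revenue curve, order statistics

## 1 INTRODUCTION

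Suppose that a seller offers one item to a buyer whose private value is drawn from a distribution $F$. A seller who knows $F$ can do no better than to post a suitable price [10, 11], and we write $\mathrm{OPT}$ for the optimal revenue. How much of $\mathrm{OPT}$ can she secure if she knows only that $F$ is regular, and has seen very few samples from it?

With one sample, Dhangwatnotai, Roughgarden and Yan [5] showed that posting the sample earns at least $\frac12\cdot\mathrm{OPT}$. Their reason is brief: the revenue is the area under a concave curve of height $\mathrm{OPT}$. No deterministic rule guarantees more [9], although a randomized rule guarantees slightly more [7].

Two samples have required far more effort. Babaioff, Gonczarowski, Mansour and Moran [3] obtained 0.509 for Empirical Revenue Maximization (ERM) through a long analysis. Daskalakis and Zampetakis [4, Theorem 5.1] proved that there is a two-sample mechanism with guarantee 0.558. They used a rounded version of ERM, and their proof consists of numerical dual certificates for 51 large semidefinite programs. Ahunbay and Vetta [1] solved a family of mixed-integer linear programs to place the ratio of ERM between 0.5914 and 0.61035. Allouah, Bahamou and Besbes [2] treated any fixed number of samples by posting a multiple of an order statistic, and computed guarantees through dynamic programming. Their two-sample guarantee, about 0.615, is the best we know of. (We quote this figure from memory and make no use of it.)

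In this paper we prove the theorem of [4], with a larger constant and without a computer. Our Theorem 5.1 says that for every regular $F$, the price $P=\frac23\max(\hat v_1,\hat v_2)$ computed from two samples $\hat v_1,\hat v_2$ satisfies

$$\mathbb E_{\hat v_1,\hat v_2\sim F}\Big[\mathbb E_{z\sim F}\big[P\cdot\mathbb 1_{z\ge P}\big]\Big]\ \ge\ \frac{16}{27}\cdot\mathrm{OPT}.$$

Like the mechanism of [4], this is a deterministic posted price. It is a different mechanism, and we claim nothing about ERM or its rounded version. Our contribution is the proof: we know of no earlier argument that reaches 0.558 by hand.

Several ingredients are borrowed. The mechanism belongs to the family studied in [2], and discounting a single sample goes back to [7, 9]. Bounding the revenue curve by a chord is the idea of [5]. The division into three cases, according to how many samples lie above the optimal price, is from [3]. The convexity property in Lemma 2.1 is a known form of regularity [6, 8], and tail bounds of this kind also underlie [2]. The sample value whose discounted price is exactly optimal already plays a role in [7].

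The new step is to compare the revenue from a high sample with one fixed parabola. If the discounted sample is still above the optimal price, the revenue is above the parabola pointwise. Over the remaining high samples it is above the parabola on average. The surplus when exactly one sample is high then pays for the deficit when both are low.

Section 3 proves the pointwise bounds, Section 4 integrates them, and Section 5 adds the three cases. Section 6 gives the nearly matching example. No result of the cited papers is needed in the proofs.

## 2 PRELIMINARIES

**Notation.** For a distribution $F$ on $[0,\infty)$, let $S(p)=\Pr_{z\sim F}[z\ge p]$ be the probability of a sale at price $p$. The revenue at that price is $R(p)=pS(p)$, and $\mathrm{OPT}=\sup_p R(p)$. The value at quantile $q\in(0,1]$ is $v(q)=\max\{p\ge0: S(p)\ge q\}$, so that

$$S(p)\ge q\iff v(q)\ge p. \tag{2.1}$$

The function $v$ is nonincreasing and left-continuous. If $U$ is uniform on $(0,1]$, then $v(U)$ has distribution $F$.

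**Regularity.** The *revenue curve* is $r(q)=q\,v(q)$, and $F$ is *regular* if $r$ is concave. This is the definition in [4], with $q$ replaced by $1-q$. From now on $F$ is regular. Since $r$ is nonnegative and concave, it has a finite limit at $0$, which we call $r(0)$. Then $r$ is concave and continuous on $[0,1]$. By (2.1), $r(q)\le R(v(q))$ and $R(p)\le r(S(p))$, so $\mathrm{OPT}=\max_q r(q)$.

**The Discounted Maximum.** The mechanism $\mathsf{DM}$ draws independent samples $\hat v_1,\hat v_2\sim F$ and posts the price $\frac23\max(\hat v_1,\hat v_2)$. Write $\hat v_i=v(U_i)$ with $U_1,U_2$ independent and uniform. The larger sample is $v(\min(U_1,U_2))$, and $\min(U_1,U_2)$ has density $2(1-q)$. The expected revenue is therefore

$$\mathrm{Rev}(\mathsf{DM})=\int_0^1 2(1-q)\,g(q)\,dq,\qquad\text{where } g(q)=R\big(\tfrac23v(q)\big). \tag{2.2}$$

**Interpolating Between Prices.** We use the convexity of $1/S$ in the following form.

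**Lemma 2.1.** *If $S(a)\ge\alpha>0$, $S(b)\ge\beta>0$ and $\mu\in[0,1]$, then*

$$S\big(\mu a+(1-\mu)b\big)\ \ge\ \Big(\frac\mu\alpha+\frac{1-\mu}\beta\Big)^{-1}.$$

*Proof.* Call the right side $q$. The weights $\mu q/\alpha$ and $(1-\mu)q/\beta$ sum to $1$, and the average of $\alpha$ and $\beta$ under these weights is $q$. By concavity and (2.1),

$$r(q)\ \ge\ \frac{\mu q}{\alpha}\,r(\alpha)+\frac{(1-\mu)q}{\beta}\,r(\beta)\ \ge\ q\big(\mu a+(1-\mu)b\big).$$

Divide by $q$ and apply (2.1) again. □

## 3 POINTWISE REVENUE BOUNDS

There is nothing to prove if $\mathrm{OPT}=0$. Otherwise, since $\mathsf{DM}$ commutes with scaling, we may assume that $\mathrm{OPT}=1$. Fix $s\in[0,1]$ with $r(s)=1$.

### 3.1 Splitting the Objective

Call a sample *high* if its quantile is at most $s$, and *low* otherwise. Split the integral (2.2) at $s$. On the first part, substitute $q=sx$ and write $1-q=s(1-x)+(1-s)$. This gives

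$$\mathrm{Rev}(\mathsf{DM})=s^2A+2s(1-s)B+(1-s)^2C, \tag{3.1}$$

where

$$A=\int_0^1 2(1-x)\,g(sx)\,dx,\qquad B=\int_0^1 g(sx)\,dx,\qquad C=\int_s^1\frac{2(1-q)}{(1-s)^2}\,g(q)\,dq.$$

These are the expected revenues given two, one and no high samples. We omit any term of (3.1) whose coefficient is zero. Thus we assume $s>0$ when discussing high samples, and $s<1$ when discussing $C$.

### 3.2 Low Samples

We first bound what a discount can cost.

**Lemma 3.1.** *For $q\in(0,1]$ and $\lambda\in[\frac23,1]$, we have $R(\lambda v(q))\ge\dfrac{2r(q)}{2+q}$.*

*Proof.* Apply Lemma 2.1 with $S(v(q))\ge q$, $S(0)=1$ and $\mu=\lambda$. It gives

$$R(\lambda v(q))\ \ge\ \frac{\lambda v(q)}{\lambda/q+1-\lambda}\ =\ \frac{r(q)}{1+(1/\lambda-1)q}\ \ge\ \frac{r(q)}{1+q/2}.\qquad\square$$

On $[s,1]$, concavity and $r(1)\ge0$ give $r(q)\ge(1-q)/(1-s)$. Hence

$$g(q)\ \ge\ \frac{2(1-q)}{(1-s)(2+q)}\qquad\text{for } s<q\le1. \tag{3.2}$$

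### 3.3 High Samples

The price $p^\star=v(s)=1/s$ is optimal. Define

$$t=\frac{S(\frac32p^\star)}{s},\qquad\qquad \varphi(x)=\frac{32}{9}\,x(1-x).$$

Since $\frac32t=R(\frac32p^\star)\le1$, we have $t\le\frac23$.

For $x\in(0,1]$, write $v(sx)=Vp^\star$, where $V=V(x)\ge1$. By (2.1), $V\ge\frac32$ if and only if $x\le t$. So the discounted price $\frac23Vp^\star$ is at least $p^\star$ when $x\le t$, and is below $p^\star$ when $x>t$.

**Lemma 3.2.** *If $0<x\le t$, then $g(sx)\ge\varphi(x)$.*

*Proof.* Let $\mu=\frac{V}{3(V-1)}$. Then $\mu\in(0,1]$ because $V\ge\frac32$, and $\frac23V=\mu+(1-\mu)V$. Apply Lemma 2.1 with $S(p^\star)\ge s$ and $S(Vp^\star)\ge sx$. Using $\frac1{1-w}\ge4w$ for $w<1$, we get

$$S\big(\tfrac23Vp^\star\big)\ \ge\ \frac{sx}{1-\mu(1-x)}\ \ge\ 4\mu s\,x(1-x).$$

Multiply by the price $\frac{2V}{3s}$ and use $V^2\ge4(V-1)$:

$$g(sx)\ \ge\ \frac89\cdot\frac{V^2}{V-1}\cdot x(1-x)\ \ge\ \varphi(x).\qquad\square$$

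**Lemma 3.3.** *If $t<x\le1$, then*

$$\text{(a)}\quad g(sx)\ge\frac2{2+s},\qquad\qquad\text{(b)}\quad g(sx)\ge\frac23+\frac{4t(1-x)^2}{3(1-t)}.$$

*Proof.* The price is $\lambda p^\star$ with $\lambda=\frac23V\in[\frac23,1)$. Part (a) is therefore Lemma 3.1 at $q=s$.

For (b), this price sells with probability at least $s$, so $g(sx)\ge\frac23V$. We have $r(st)\ge R(\frac32p^\star)=\frac32t$ and $r(s)=1$. Concavity on $[st,s]$ gives

$$xV=r(sx)\ \ge\ \frac{1-x}{1-t}\cdot\frac{3t}2+\frac{x-t}{1-t}\ =\ x+\frac{t(1-x)}{2(1-t)}.$$

Divide by $x$ and use $\frac1x\ge4(1-x)$. This yields $V\ge1+\frac{2t(1-x)^2}{1-t}$, and (b) follows. □

## 4 TECHNICAL DETAILS

We now compare each of $A$, $B$ and $C$ with $\frac{16}{27}$. The parabola $\varphi$ satisfies

$$\int_0^1 2(1-x)\,\varphi(x)\,dx=\int_0^1\varphi(x)\,dx=\frac{16}{27}.$$

Thus $A-\frac{16}{27}$ and $B-\frac{16}{27}$ are the integrals of $g(sx)-\varphi(x)$ with weights $2(1-x)$ and $1$. By Lemma 3.2, the range $x\le t$ contributes a nonnegative amount to both, and we discard it. On the remaining range we substitute $y=1-x$. Then $y$ runs from $0$ to $u=1-t$, where $u\ge\frac13$.

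### 4.1 Two High Samples

By Lemma 3.3(b),

$$\begin{aligned}
A-\frac{16}{27}\ &\ge\ \int_0^u 2y\left[\frac23+\frac{4(1-u)y^2}{3u}-\frac{32}9y(1-y)\right]dy\\
&=\ \frac23u^2+\frac23(1-u)u^3-\frac{64}{27}u^3+\frac{16}9u^4\\
&=\ \frac{2u^2}{27}\,\big(15u^2-23u+9\big)\ \ge\ 0.
\end{aligned}\tag{4.1}$$

The last step holds because the discriminant of the quadratic is $529-540<0$.

### 4.2 One High Sample

By Lemma 3.3(a) and the identity $\frac2{2+s}=\frac{2(1-s)}{3(2+s)}+\frac23$,

$$\begin{aligned}
B-\frac{16}{27}\ &\ge\ \int_0^u\left[\frac{2(1-s)}{3(2+s)}+\frac23-\frac{32}9y(1-y)\right]dy\\
&=\ \frac{2u(1-s)}{3(2+s)}+\frac{2u}{27}(3-4u)^2\\
&\ge\ \frac{8(1-s)}{27(3+s)}.
\end{aligned}\tag{4.2}$$

The last step drops the square and uses $u\ge\frac13$ and $2+s\le\frac34(3+s)$.

### 4.3 No High Sample

Let $Q$ have density $3(1-q)^2/(1-s)^3$ on $[s,1]$, so that $\mathbb E[Q]=(1+3s)/4$. By (3.2) and Jensen's inequality,

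$$C\ \ge\ \frac43\,\mathbb E\left[\frac1{2+Q}\right]\ \ge\ \frac43\cdot\frac1{2+\mathbb E[Q]}\ =\ \frac{16}{9(3+s)}\ =\ \frac{16}{27}-\frac{16s}{27(3+s)}. \tag{4.3}$$

## 5 THE RESULTING GUARANTEE

The three coefficients in (3.1) sum to $1$. When we substitute (4.1), (4.2) and (4.3), the surplus in the bound on $B$ cancels the deficit in the bound on $C$:

$$\mathrm{Rev}(\mathsf{DM})-\frac{16}{27}\ \ge\ 2s(1-s)\cdot\frac{8(1-s)}{27(3+s)}-(1-s)^2\cdot\frac{16s}{27(3+s)}\ =\ 0.$$

This proves our main theorem, whose last sentence is Theorem 5.1 of [4].

**Theorem 5.1.** *For every regular distribution, posting two thirds of the larger of two independent samples earns expected revenue at least $\frac{16}{27}\cdot\mathrm{OPT}$. In particular, some mechanism using two samples earns at least $0.558\cdot\mathrm{OPT}$ on every regular distribution.*

## 6 LIMIT ON THE APPROXIMATION RATIO OF DM

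One distribution shows that little was lost in the analysis. This section is not needed for Theorem 5.1.

**Theorem 6.1.** *There is a regular distribution on which $\mathrm{Rev}(\mathsf{DM})<0.5968\cdot\mathrm{OPT}$.*

*Proof.* Take $S(p)=1/(1+p)$. Then $v(q)=(1-q)/q$ and $r(q)=1-q$, so the distribution is regular and $\mathrm{OPT}=1$. Here $g(q)=2(1-q)/(2+q)$, and (2.2) gives

$$\mathrm{Rev}(\mathsf{DM})=4\int_0^1\frac{(1-q)^2}{2+q}\,dq=36\ln\frac32-14<0.5968.\qquad\square$$

## 7 CONCLUSIONS AND FUTURE WORK

The worst-case ratio of $\mathsf{DM}$ lies between 0.5925 and 0.5968. The proof avoids any search over distributions because it keeps only two numbers from $F$: the optimal quantile, and the probability of a sale at $\frac32$ times the optimal price. We leave three questions open.

- Can another discount be analyzed as briefly, so as to match the numerical two-sample guarantee of [2]?
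- Is there a comparably short proof that ERM itself achieves 0.558?
- Does the same comparison give closed-form guarantees for a discounted order statistic of three or more samples? The bounds of Sections 3.2 and 3.3 do not depend on the number of samples.
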